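\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\W}{\mathcal{W}}

\title{Fair Regression and Wasserstein Barycenters from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least-squares prediction under Demographic Parity. Chzhen, Denis, Hebiri, Oneto and Pontil, and independently Le Gouic, Loubes and Rigollet, showed that the best fair predictor averages the group-wise quantiles of the regression function, and that its law is a Wasserstein barycenter. We give an elementary one-page proof. Splitting an integral in two yields an exact formula for the excess risk of every fair predictor. This formula solves both the regression problem and the barycenter problem, uniqueness included. The proof uses no description of optimal couplings, no rearrangement inequality and no duality theorem. It covers randomized predictors, needs no moment assumption, and asks only for the absence of atoms in place of densities.
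\end{abstract}

\section{Introduction}

A predictor satisfies Demographic Parity when its output has the same law in every sensitive group. The regression function $f^*$ usually fails this requirement, and one would like to know the closest predictor that meets it. The main theorem of Chzhen et al.~\cite[Theorem~2.3]{CDHOP} gives the answer: find the rank of an individual within their group, and average over all groups the predictions made at that rank. The resulting law is the Wasserstein barycenter of the group-wise laws of $f^*$. Existing proofs first find the best predictor with a prescribed output law, which is a transport problem, and then optimize that law. In this paper we verify the answer directly and take neither step.

The salary example of~\cite{CDHOP} conveys the idea. An employer who offers $y$ to a candidate with market salary $z$ incurs the cost $\frac12(z-y)^2$. Suppose that the employer also receives a subsidy $\varphi_s(y)$, possibly negative, which depends on the candidate's group $s$. If $\sum_s p_s\varphi_s\equiv0$, where the $p_s$ are the group proportions, then every fair policy collects zero subsidy on average. Hence a fair policy that minimizes the subsidized cost \emph{candidate by candidate} is the best fair policy. Now let $\tau_s(y)$ be the market salary of a member of group $s$ to whom the rank-averaging rule offers $y$. These functions are non-decreasing, and $\sum_s p_s\tau_s(y)=y$ by the definition of the rule. We may therefore take $\varphi_s'(y)=y-\tau_s(y)$, and then
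\[
\frac{d}{dy}\Big[\tfrac12(z-y)^2-\varphi_s(y)\Big]=\tau_s(y)-z .
\]
This derivative is non-decreasing and vanishes at the salary offered by the rule. The full proof only has to define $\tau_s$ on the whole line, ensure integrability and examine the case of equality.

\medskip\noindent{\bf Contributions and organization.}
Section~\ref{sec:problem} states the theorem. Section~\ref{sec:identity} presents the identity behind our proof (Proposition~\ref{prop:excess}) and compares the argument with earlier ones. Complete proofs are in the appendix. We do not address the statistical results of~\cite{CDHOP}.

\medskip\noindent{\bf Related work.}
The theorem is due to~\cite{CDHOP} and, independently, to~\cite{LLR}. Both proofs rest on optimal transport maps and on the description of barycenters by Agueh and Carlier~\cite{AC}. The shortest route we know in the literature quotes the optimality of monotone couplings and then minimizes over quantile functions pointwise; see \cite[Propositions~2--3 and Example~4]{FWWZ} for regression and \cite[Theorem~2.26]{BM} for barycenters. As noted in~\cite{DM}, the transport step can be replaced by the Hardy--Littlewood rearrangement inequality.

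Our ingredients have precedents. The subsidy argument is the easy direction of Kantorovich duality. Potentials that sum to zero appear in~\cite{CE} and in~\cite{AC}, whose Proposition~3.8 characterizes barycenters by such potentials. Transport maps that average to the identity are central to~\cite{ABCM,KLSB}. Closest to our construction, Fukuchi~\cite{Fukuchi} integrates inverse transport maps, assumed bi-Lipschitz and extended with slope one, in order to estimate the fair predictor; the theorem of~\cite{CDHOP} is an input there. Lemma~\ref{lem:tau} is a form of Denneberg's lemma on comonotone functions \cite[Proposition~4.5]{Denneberg}, and we reprove it. Lagrange multipliers have been used for discretized fair regression~\cite{CDHOP2} and for fair classification~\cite{GSC}, where the numbers $\tau_s(1/2)$ are the optimal group-wise thresholds. Divol and Gaucher~\cite{DG} recover optimal fair regressors from nested families of optimal fair classifiers. Our contribution is the observation that Denneberg's interpolation supplies the multipliers explicitly and without regularity assumptions, after which the whole theorem is one computation.

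\medskip\noindent{\bf Notation.}
For a probability measure $\mu$ on $\R$, we write $F_\mu$ for its distribution function and $Q_\mu(u)=\inf\{y: F_\mu(y)\ge u\}$, $u\in(0,1)$, for its quantile function. The letter $V$ denotes a uniform variable on $(0,1)$. Integrals are oriented, so that $\int_a^b=-\int_b^a$. Expectations of non-negative variables take values in $[0,\infty]$.

\section{The problem}
\label{sec:problem}

Let $(X,S)$ take values in $\R^d\times\cS$, where $\cS$ is finite and $p_s=\Prob(S=s)>0$ for all $s$. Let $f^*:\R^d\times\cS\to\R$ be the regression function of a response on $(X,S)$; only its measurability will matter. Denote by $\nu_s$ the law of $f^*(X,S)$ given $S=s$, and set
\[
F_s=F_{\nu_s},\qquad Q_s=Q_{\nu_s},\qquad Q=\sum_{s\in\cS}p_sQ_s .
\]

\begin{definition}[Wasserstein-2 distance]
\label{def:W}
For probability measures $\mu,\nu$ on $\R$, $\W_2^2(\mu,\nu)$ is the infimum of $\int(z-y)^2\,d\gamma(z,y)$ over all couplings $\gamma$ of $\mu$ and $\nu$, that is, over all laws on $\R^2$ with these marginals.
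\end{definition}

\begin{definition}[Demographic Parity]
A real-valued predictor $g$, possibly randomized, is \emph{fair} if the law of $g(X,S)$ given $S=s$ does not depend on $s$. Equivalently, $g(X,S)$ is independent of $S$. The common law is denoted by $\nu_g$.
\end{definition}

\begin{theorem}[The optimal fair prediction~\cite{CDHOP,LLR}]
\label{thm:main}
Suppose that no $\nu_s$ has an atom, as is the case when each has a density. Then
\begin{equation}
\label{eq:main}
\min_{g\ \mathrm{fair}}\E\big(f^*(X,S)-g(X,S)\big)^2=\min_{\nu}\sum_{s\in\cS}p_s\W_2^2(\nu_s,\nu).
\end{equation}
The two minima are attained, respectively, at
\begin{equation}
\label{eq:formula}
\bar g(x,s)=\Big(\sum_{s'\in\cS}p_{s'}Q_{s'}\Big)\circ F_s\big(f^*(x,s)\big)
\end{equation}
and at $\nu_{\bar g}$. If the value in~\eqref{eq:main} is finite, then any minimizers $g^*$ and $\nu^*$ satisfy $g^*(X,S)=\bar g(X,S)$ almost surely and $\nu^*=\nu_{g^*}$.
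\end{theorem}

The value of $\bar g$ on the null set where $F_s(f^*(x,s))\in\{0,1\}$ is immaterial. Finiteness holds whenever $f^*(X,S)$ is square integrable, since $g=0$ is fair. It is implicit in~\cite{CDHOP} and cannot be dropped from the last sentence: if the value is infinite, every fair predictor is a minimizer. We keep the hypothesis of Theorem~\ref{thm:main} throughout.

\section{An identity for the excess risk}
\label{sec:identity}

We first extend the functions $\tau_s$ of the introduction to the whole line, by linear interpolation.

\begin{lemma}
\label{lem:tau}
There are continuous non-decreasing functions $\tau_s:\R\to\R$, $s\in\cS$, such that $\tau_s\circ Q=Q_s$ on $(0,1)$ and $\sum_s p_s\tau_s(t)=t$ for all $t\in\R$.
\end{lemma}

In the next statement, $Z$ plays the role of $f^*(X,S)$, $G$ that of $\bar g(X,S)$, and $H$ that of a competitor.

\begin{proposition}[Excess risk]
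\label{prop:excess}
On any probability space, let $S$ have law $(p_s)$ and let $Z$ have law $\nu_s$ given $S=s$. Put
\[
G=Q\big(F_S(Z)\big),\qquad D(y)=\int_G^y\big(\tau_S(t)-Z\big)\,dt .
\]
Then $G$ is independent of $S$ and, almost surely, $D(y)>0$ for all $y\ne G$. Moreover, every real random variable $H$ independent of $S$ satisfies
\begin{equation}
\label{eq:excess}
\E(Z-H)^2=\E(Z-G)^2+2\,\E D(H).
\end{equation}
\end{proposition}

Theorem~\ref{thm:main} follows because a competitor on either side of~\eqref{eq:main} provides such an $H$. On the left it is $g(X,S)$. On the right it is the second coordinate of a coupling of $\nu_S$ and $\nu$. As an illustration, if $\nu_s$ is Gaussian with standard deviation $\sigma_s$ and $\bar\sigma=\sum_sp_s\sigma_s$, then $\tau_s$ is affine with slope $\sigma_s/\bar\sigma$, and the excess risk is exactly $\E[(\sigma_S/\bar\sigma)(H-G)^2]$.

\medskip\noindent{\bf Comparison with earlier proofs.}
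To obtain all of Theorem~\ref{thm:main}, the route through quantile functions needs two facts about an arbitrary target law $\nu$: the monotone coupling of $\nu_s$ and $\nu$ is optimal, and no other coupling is. That route is short only when these facts are quoted. Their textbook proof shows that optimal plans have cyclically monotone support and then identifies the plans with such support \cite[Theorem~1.38, Lemma~2.8, Theorem~2.9]{Santambrogio}. Alternatively, one proves a rearrangement inequality together with its equality case. In both versions the optimization over $\nu$ comes afterwards. Identity~\eqref{eq:excess} replaces all of these steps. The competitor is never rearranged, and its quantile function never appears.

\medskip\noindent{\bf The case of two groups.}
Those two facts carry the difficulty of the theorem. For atomless laws they are a special case of Proposition~\ref{prop:excess}, and so are consequences of our argument. Let $(Z_1,Z_2)$ be any coupling of $\nu_1$ and $\nu_2$, and let $S$ be an independent uniform element of $\{1,2\}$. With $Z=Z_S$ and $H=(Z_1+Z_2)/2$, identity~\eqref{eq:excess} reads
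\[
\E(Z_1-Z_2)^2=\int_0^1\big(Q_1(u)-Q_2(u)\big)^2\,du+8\,\E D(H).
\]
Thus the coupling $(Q_1(V),Q_2(V))$ is optimal. If $(Z_1,Z_2)$ is also optimal and has finite cost, then $H=G$ almost surely. Conditioning on each value of $S$ gives $Q(F_1(Z_1))=Q(F_2(Z_2))$, and applying $\tau_2$ gives $Z_2=Q_2(F_1(Z_1))$ almost surely.

\section{Conclusion and perspectives}

The optimal fair predictor can be certified by two properties of the maps that undo it: they are monotone, and they average to the identity. The certificate also gives the exact excess risk of any other fair predictor. It would be interesting to use it for approximately fair predictors, for which the expected subsidy no longer vanishes and has to be bounded in terms of the violation of parity.

{\small
\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43(2):904--924, 2011.

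\bibitem{ABCM} P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.}, 441(2):744--762, 2016.

\bibitem{BM} J.~Bertrand and J.~Ma. Wasserstein barycenters on metric graphs. arXiv:2604.17924, 2026.

\bibitem{CE} G.~Carlier and I.~Ekeland. Matching for teams. \emph{Economic Theory}, 42:397--418, 2010.

\bibitem{CDHOP} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression with Wasserstein barycenters. In \emph{NeurIPS}, 2020. arXiv:2006.07286.

\bibitem{CDHOP2} E.~Chzhen, C.~Denis, M.~Hebiri, L.~Oneto, and M.~Pontil. Fair regression via plug-in estimator and recalibration with statistical guarantees. In \emph{NeurIPS}, 2020.

\bibitem{DM} F.~Delbaen and C.~Majumdar. Approximation with independent variables. arXiv:2206.02463, 2022.

\bibitem{Denneberg} D.~Denneberg. \emph{Non-Additive Measure and Integral}. Kluwer, 1994.

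\bibitem{DG} V.~Divol and S.~Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471, 2024.

\bibitem{FWWZ} Y.~Feng, W.~Wang, R.~K.~W. Wong, and X.~Zhang. Fair regression under demographic parity: a unified framework. arXiv:2601.10623, 2026.

\bibitem{Fukuchi} K.~Fukuchi. Meta optimality for demographic parity constrained regression via post-processing. arXiv:2506.13947, 2025.

\bibitem{GSC} S.~Gaucher, N.~Schreuder, and E.~Chzhen. Fair learning with Wasserstein barycenters for non-decomposable performance measures. In \emph{AISTATS}, 2023. arXiv:2209.00427.

\bibitem{KLSB} A.~Korotin, L.~Li, J.~Solomon, and E.~Burnaev. Continuous Wasserstein-2 barycenter estimation without minimax optimization. In \emph{ICLR}, 2021.

\bibitem{LLR} T.~Le Gouic, J.-M. Loubes, and P.~Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720, 2020.

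\bibitem{Santambrogio} F.~Santambrogio. \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser, 2015.

\bibitem{vdV} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}
}

\newpage
\appendix
\noindent{\Large\bf Appendix}

\medskip\noindent
Appendix~\ref{app:excess} proves the results of Section~\ref{sec:identity}, and Appendix~\ref{app:main} deduces Theorem~\ref{thm:main}. We use two basic properties of quantiles \cite[Lemma~21.1]{vdV}: the variable $Q_s(V)$ has law $\nu_s$, and $F_s(Q_s(u))=u$ for all $u\in(0,1)$ because $F_s$ is continuous.

\section{The excess risk identity}
\label{app:excess}

\begin{proof}[Proof of Lemma~\ref{lem:tau}]
For $u<v$ we have $0\le p_s\big(Q_s(v)-Q_s(u)\big)\le Q(v)-Q(u)$. Hence $\tau_s(Q(u))=Q_s(u)$ defines a non-decreasing $(1/p_s)$-Lipschitz function on the range of $Q$, and $\sum_sp_s\tau_s(t)=t$ there. Extend $\tau_s$ by continuity to the closure of this range, affinely across each bounded complementary interval, and with slope one on each unbounded one. Each step preserves monotonicity, the Lipschitz bound and the relation $\sum_sp_s\tau_s(t)=t$.
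\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excess}]
Given $S=s$, the pair $(Z,G)$ has the law of $(Q_s(V),Q(V))$. So $G$ is independent of $S$, and $Z=\tau_S(G)$ almost surely. The continuous function $t\mapsto\tau_S(t)-Z$ is therefore non-positive to the left of $G$ and non-negative to its right. Almost surely it vanishes at no rational $t$, because no $\nu_s$ has an atom. Hence $D(y)>0$ for all $y\neq G$.

Fix $n\ge1$, write $d_nt=\mathbf 1_{\{|t|\le n\}}\,dt$, and set $\varphi_s(y)=\int_0^y(t-\tau_s(t))\,d_nt$. Splitting $t-Z$ as $(\tau_S(t)-Z)+(t-\tau_S(t))$ between $G$ and $H$ gives
\begin{equation}
\label{eq:split}
\int_Z^H(t-Z)\,d_nt=\int_Z^G(t-Z)\,d_nt+\int_G^H\big(\tau_S(t)-Z\big)\,d_nt+\varphi_S(H)-\varphi_S(G).
\end{equation}
The $\varphi_s$ are bounded and $\sum_sp_s\varphi_s\equiv0$. Since $H$ is independent of $S$, we get $\E\varphi_S(H)=\E\sum_sp_s\varphi_s(H)=0$, and likewise $\E\varphi_S(G)=0$. The three integrals in~\eqref{eq:split} are non-negative, and as $n\to\infty$ they increase to $\frac12(Z-H)^2$, $\frac12(Z-G)^2$ and $D(H)$. Taking expectations in~\eqref{eq:split} and using monotone convergence proves~\eqref{eq:excess}.
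\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $m=\sum_sp_s\E\big(Q_s(V)-Q(V)\big)^2$. This is the term $\E(Z-G)^2$ in~\eqref{eq:excess}.

\smallskip\noindent{\bf Left-hand side.}
Take $Z=f^*(X,S)$, so that $G=\bar g(X,S)$. By Proposition~\ref{prop:excess}, $\bar g$ is fair, and its risk is $m$. For any fair $g$, identity~\eqref{eq:excess} with $H=g(X,S)$ shows that the risk of $g$ is at least $m$. If $m<\infty$, equality forces $\E D(H)=0$, that is, $H=G$ almost surely.

\smallskip\noindent{\bf Right-hand side.}
The pair $(Q_s(V),Q(V))$ couples $\nu_s$ and $\nu_{\bar g}$, so $\sum_sp_s\W_2^2(\nu_s,\nu_{\bar g})\le m$. Conversely, let $\nu$ be any law and, for each $s$, let $\gamma_s$ be a coupling of $\nu_s$ and $\nu$. Draw $S$ with law $(p_s)$, and then $(Z,H)$ with law $\gamma_S$. The variable $H$ has law $\nu$ in every group, so it is independent of $S$, and~\eqref{eq:excess} gives
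\begin{equation}
\label{eq:coupling}
\sum_{s\in\cS}p_s\int(z-y)^2\,d\gamma_s(z,y)=m+2\,\E D(H)\ \ge\ m .
\end{equation}
Thus the minimum equals $m$ and is attained at $\nu_{\bar g}$.

Finally, suppose that $m<\infty$ and that $\nu$ is a minimizer. Choose each $\gamma_s$ to attain the infimum in Definition~\ref{def:W}. This is possible because the couplings of two fixed laws form a weakly compact set, on which the cost is lower semicontinuous. Then~\eqref{eq:coupling} gives $\E D(H)=0$, so $H=G$ almost surely and $\nu=\nu_{\bar g}$.
\end{proof}

\begin{remark}
Even the compactness in the last paragraph can be avoided. Fix $\varepsilon>0$ and let $\delta=\min\{D(G-\varepsilon),D(G+\varepsilon)\}$. This is an almost surely positive function of $(S,Z)$, so its law does not depend on the couplings. Since $D(H)\ge\delta$ when $|H-G|>\varepsilon$, Markov's inequality gives, for every $\eta>0$,
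\[
\Prob(|H-G|>\varepsilon)\le\Prob(\delta\le\eta)+\E D(H)/\eta .
\]
If $\nu$ is a minimizer and $m<\infty$, then by~\eqref{eq:coupling} we can choose first $\eta$ and then nearly optimal couplings to make this bound at most $\varepsilon$. Hence $F_{\nu_{\bar g}}(t-\varepsilon)-\varepsilon\le F_\nu(t)\le F_{\nu_{\bar g}}(t+\varepsilon)+\varepsilon$ for all $t$, and letting $\varepsilon\to0$ gives $\nu=\nu_{\bar g}$.
\end{remark}

\end{document}
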